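# The optimal deterministic complexity of unconstrained optimization under one-sided block Hölder conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amaral, Andreani, Secchin and Silva analyzed block coordinate descent under a one-sided Hölder condition in which each block has its own exponent and constant. Their complexity bounds are governed by the smallest exponent $\beta$. For the same class of functions, we determine how many evaluations the best deterministic method needs to find a point whose gradient has sup-norm at most $\epsilon$, given the constants and a bound $\Delta$ on the initial gap. The answer is the value of a fractional knapsack problem from which one variable is removed. Our upper and lower bounds match up to polylogarithmic factors, uniformly in the dimension, the blocks and the constants. The known order $\epsilon^{-(1+\beta)/\beta}$ has the optimal exponent exactly when at least $2+1/\beta$ variables have exponent $\beta$. If all exponents equal one and there are at least three variables, with constants $L_1\ge L_2\ge L_3\ge\cdots$, the complexity for small $\epsilon$ is $\Delta\sqrt{L_2L_3}\,\epsilon^{-2}$ up to logarithms. The lower bound uses the one-sidedness of the condition. We also show that the $\epsilon^{-2/\beta}$ bound for the method of Amaral et al. is attained.

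**Keywords:** Block coordinate descent methods, Hölder continuity, oracle complexity, lower bounds

## 1 Introduction

We study the cost of finding an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|_\infty\le\epsilon$, for the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n. \tag{1}$$

The function $f$ is of class $C^1$, and its variables are divided into blocks of possibly very different regularity.

In [1], Amaral, Andreani, Secchin and Silva proposed a block coordinate descent method with quadratic regularization, called BCDQR. Their only smoothness hypothesis is an upper Hölder estimate along each block (Assumption 1 below). If $\beta$ is the smallest exponent, BCDQR stops within $\mathcal O(\epsilon^{-2/\beta})$ iterations, or within $\mathcal O(\epsilon^{-(1+\beta)/\beta})$ if a stricter descent test is used. In [14], the method was extended to several objectives and to one regularization parameter per block, and the total count is again governed by $\beta$. In these bounds, one rough variable is as harmful as $n$ of them. We ask whether this is unavoidable.

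Much is known when all variables have the same regularity. For Lipschitz gradients, the order $\epsilon^{-2}$ is optimal in high dimension [5], whereas the complexity is logarithmic for $n=1$ [7] and of order $\epsilon^{-1}$ for $n=2$ [10]. In fixed dimension, trapping methods [4, 10] use $\mathcal O(\epsilon^{-(n-1)})$ evaluations, and this exponent extends to Hölder gradients [16]. In [13], the optimal exponent for Lipschitz gradients was shown to be two for deterministic methods if $n\ge4$, and for randomized methods if $n\ge6$. In [15], a randomized lower bound with exponent $\min\{(n-1)/3,(1+\beta)/\beta\}$ was proved for Hölder gradients and $n\ge7$.

These results do not determine the complexity when blocks differ. Suppose, for instance, that $r\le4$ variables have exponent $1/2$ and many others have exponent one. The works above place the optimal exponent between $2$ and $3$. We show that, for deterministic methods under Assumption 1, it equals $2$, $7/3$, $8/3$ and $3$ for $r=1,2,3,4$, respectively.

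### 1.1 Summary of our Contributions

Let $L_i$ and $\beta_i$ be the constant and the exponent of the block that contains variable $i$, and let $\Delta$ bound the initial gap. Define

$$\tau_i=\Delta L_i^{1/\beta_i}\epsilon^{-(1+\beta_i)/\beta_i},\qquad \theta_i=\frac{\beta_i}{1+\beta_i},$$

$$\mathcal T=\min_{1\le p\le n}\ \min_{M\ge1}\ M\prod_{i\ne p}\max\{1,\tau_i/M\}^{\theta_i}. \tag{2}$$

The usual descent argument gives a bound of order $\max_i\tau_i$. We prove the following under Assumption 1.

- A deterministic multiscale coordinate method that knows the constants uses $\mathcal T$ evaluations, up to a polylogarithmic factor independent of $n$ (Theorem 4).
- Every deterministic method needs $\mathcal T$ evaluations, up to such a factor, even if each evaluation returns the full gradient (Theorem 9).
- The optimal exponent of $1/\epsilon$ is the fractional number of variables that fit in a knapsack of capacity one, when variable $i$ weighs $\theta_i$ and one roughest variable is excluded (Corollary 10).
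- For $\beta<1$, BCDQR with its standard descent test can take order $\epsilon^{-2/\beta}$ iterations (Proposition 11).

The upper bound applies in particular to Hölder continuous partial gradients. The lower bound is for the one-sided class of [1]. It therefore does not subsume [13, 15], which treat smaller classes and also randomized methods.

### 1.2 Notation and organization of the paper

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the canonical vectors, and $t_+=\max\{t,0\}$. The columns of $U_b$ are the canonical vectors of block $b\in\{1,\dots,q\}$. Variables are numbered so that $\tau_1\ge\dots\ge\tau_n$. We put $\beta=\min_i\beta_i$ and $a=\lceil1+1/\beta\rceil$, so that $\theta_i\ge1/a$ for all $i$. The letter $C$ denotes positive constants that depend only on $\beta$.

Section 2 contains the method and its analysis, and Section 3 proves the lower bound. Section 4 gives consequences and the example for BCDQR. Section 5 concludes.

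## 2 A multiscale coordinate method

The first hypothesis is Assumption 1 of [1]. The second bounds the gap at the starting point, which we take to be the origin.

**Assumption 1.** *The function $f$ is of class $C^1$, and for each block $b$ there are $L_{(b)}>0$ and $\beta_{(b)}\in(0,1]$ with*

$$f(x+U_bs)\le f(x)+\langle\nabla f(x),U_bs\rangle+L_{(b)}\|s\|^{1+\beta_{(b)}}\quad\text{for all }x,s.$$

**Assumption 2.** $f(0)-\inf f\le\Delta$.

An *evaluation* at $x$ returns $f(x)$ and $\nabla f(x)$. A deterministic method knows $\epsilon$, $\Delta$, the blocks and their constants, and chooses each point as a function of the earlier answers. Let $\mathsf N$ be the least $N$ such that some deterministic method, for every $f$ satisfying both assumptions, has an $\epsilon$-stationary point among its first $N$ evaluations. Allowing an unevaluated output changes $\mathsf N$ by at most one.

Replacing $f(x)$ by $f(\Delta x/\epsilon)/\Delta$ preserves $\mathsf N$ and every $\tau_i$. In Sections 2 and 3 we therefore assume

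$$\epsilon=\Delta=1,\qquad L_i=\tau_i^{\beta_i}.$$

We first relate (2) to a knapsack problem. For $S\subset\{1,\dots,n\}$, let

$$G_S(M)=M\prod_{i\in S}\max\{1,\tau_i/M\}^{\theta_i}.$$

**Lemma 1.** *We have*

$$\min_{M\ge1}G_S(M)=\max\Big\{\prod_{i\in S}\tau_i^{u_i}\ :\ 0\le u_i\le\theta_i,\ \sum_{i\in S}u_i\le1\Big\}.$$

*Some maximizer is supported on the first $a$ indices of $S$. For some minimizer $M$, at most $a$ indices $i\in S$ satisfy $\tau_i>M$.*

*Proof.* For feasible $u$ and $M\ge1$,

$$\prod_{i\in S}\tau_i^{u_i}=M^{\sum u_i}\prod_{i\in S}(\tau_i/M)^{u_i}\le G_S(M).$$

Starting from $u=0$, visit the indices $i\in S$ with $\tau_i>1$ in increasing order, and make each $u_i$ as large as the constraints allow. Since $\theta_i\ge1/a$, at most $a$ entries become positive. If their sum reaches one, let $M=\tau_r$, where $r$ is the last index with $u_r>0$. Otherwise let $M=1$.

In both cases $M^{\sum u_i}=M$. Moreover, $u_i=\theta_i$ when $\tau_i>M$, and $u_i=0$ when $\tau_i<M$. Hence equality holds above, and all the claims follow. □

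Fix $(p,M)$ attaining (2), with $M$ as in Lemma 1. Set

$$\kappa=2^{-a},\qquad d_i=\kappa/\tau_i,\qquad B=1+\log_2(1+4\tau_1),\qquad K=(2B)^a.$$

Since $(2d_i\tau_i)^{\beta_i}\le1/2$, Assumption 1 gives

$$|\partial_if(x)|>1\quad\Longrightarrow\quad f\big(x-2d_i\operatorname{sgn}(\partial_if(x))e_i\big)\le f(x)-d_i. \tag{3}$$

Let $J$ be the least positive integer with $\tau_i\le K^{J-1}M$ for all $i\ne p$. Note that $J\le B$. For $1\le\ell\le J$, define a target decrease and a set of *active* variables by

$$\delta_\ell=K^{\ell-J}\kappa/M,\qquad A_\ell=\{i\ne p:\ d_i<\delta_\ell\}.$$

Also put $\delta_0=\min_id_i$ and $A_0=\emptyset$. The sets $A_\ell$ increase with $\ell$, $A_1=\emptyset$ and $|A_J|\le a$. If $J\ge2$, then $A_2\ne\emptyset$. Finally, let

$$\lambda_\ell=\frac12-\frac{\ell}{4J}\quad(0\le\ell\le J),\qquad \mathbb G=2d_p\mathbb Z.$$

Given a level $\ell\ge1$ and a point $x$, we use the penalized function and the slices

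$$F(z)=f(z)+\lambda_\ell\|z-x\|_\infty,$$

$$S(c)=\{z:\ z_p=c,\ \ |z_i-x_i|\le4\delta_\ell\text{ for }i\in A_\ell,\ \ z_i=x_i\text{ for all other }i\}.$$

Let $\eta_\ell=\delta_{\ell-1}/(8aJ)$. For $i\in A_\ell$, divide the $i$-th side of $S(c)$ into the least number of equal intervals of length at most

$$g_{\ell i}=\eta_\ell(d_i/\delta_\ell)^{\theta_i}.$$

Let $\mathcal M(c)\subset S(c)$ be the product mesh of their endpoints. For $\ell=1$, both sets consist of the same single point.

---

**Algorithm 1** Descend$(\ell,x,I)$

The input is a level $\ell$, an evaluated point $x$, and a set $I$ of consecutive points of $\mathbb G$ containing $x_p$.

**Step 0:** If $\ell\ge1$, go to Step 1. If $\|\nabla f(x)\|_\infty\le1$, stop the whole method with output $x$. Otherwise choose any $i$ with $|\partial_if(x)|>1$, evaluate the new point in (3), and return it.

**Step 1:** Set $z\leftarrow x$ and $I'\leftarrow I\cap[x_p-4\delta_\ell,x_p+4\delta_\ell]$.

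**Step 2:** Choose $c\in I'$ with at most $|I'|/2$ points of $I'$ on each side. Evaluate all points of $\mathcal M(c)$. Replace $z$ by a minimizer of $F$ on $\mathcal M(c)\cup\{z\}$.

**Step 3:** Set $z\leftarrow$ Descend$(\ell-1,z,I')$.

**Step 4:** If $z_p\notin I$ or $f(z)\le f(x)-\delta_\ell$, return $z$. Otherwise keep in $I'$ only the points lying strictly on the same side of $c$ as $z_p$, and go to Step 2.

---

The complete method evaluates $x=0$ and then repeats $x\leftarrow$ Descend$(J,x,\mathbb G)$. We call one pass through Steps 2–4 a *round*.

Searching a separator and continuing on one side of it goes back to [11]. Alternating cuts with descent is the cut-and-flow idea of [4], and the slowly varying slopes $\lambda_\ell$ follow the unreachability argument of [10]. Here the descent is itself recursive, all cuts are made in one variable, and each level meshes only the variables that are rough at its scale.

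**Lemma 2.** *For $\ell\ge1$, we have $\min_{\mathcal M(c)}F\le\min_{S(c)}F+\delta_{\ell-1}/(4J)$.*

*Proof.* Start at a minimizer on $S(c)$ and round its active coordinates to the mesh one at a time. Each coordinate can be rounded by a displacement $t$ with $|t|\le g_{\ell i}$ and $t\,\partial_if\le0$ at the current point. By Assumption 1, $f$ then increases by at most

$$\tau_i^{\beta_i}g_{\ell i}^{1+\beta_i}=\eta_\ell(\kappa\eta_\ell/\delta_\ell)^{\beta_i}\le\eta_\ell.$$

The penalty increases by at most $g_{\ell i}\le\eta_\ell$. The total increase is at most $2a\eta_\ell$. □

The next lemma shows that the algorithm is well defined.

**Lemma 3.** *A call at level $\ell\ge1$ has at most $B$ rounds, and $z_p\in I'\setminus\{c\}$ whenever Step 4 does not return. A call at any level either stops the method or returns an evaluated point $y$ such that:*

*(a) $f(y)+\lambda_\ell\|y-x\|_\infty\le f(x)$;*

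*(b) $y_p$ belongs to $I$ or is a neighbor of $I$ in $\mathbb G$;*

*(c) if $y_p\in I$, then $f(y)\le f(x)-\delta_\ell$;*

*(d) if $i\notin A_\ell\cup\{p\}$ and $y_i\ne x_i$, then $f(y)\le f(x)-d_i$.*

*Proof.* For $\ell=0$ the claims follow from (3). Let $\ell\ge1$ and assume them at level $\ell-1$. We show that, at the start of each round,

$$z_p\in I',\qquad z\in S(z_p),\qquad F(z)\le f(x),\qquad F(z)<\min_{S(c')}F \tag{4}$$

for every cut $c'$ from an earlier round of this call. This holds in the first round and is preserved by Step 2.

Let $z$ and $z^+$ be the input and output of Step 3. By (a) at level $\ell-1$ and $1-\lambda_\ell/\lambda_{\ell-1}\ge1/(2J)$,

$$F(z^+)\le F(z)-\frac{f(z)-f(z^+)}{2J}\le F(z). \tag{5}$$

Thus $z^+$ satisfies (a). It satisfies (b) because $I'\subset I$. It satisfies (d) because $f(z)\le f(x)$, $A_{\ell-1}\subset A_\ell$, and $z_i=x_i$ for the indices concerned. If Step 4 returns, then (c) holds as well.

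Suppose that Step 4 does not return, so that $z_p^+\in I$ and $f(z^+)>f(x)-\delta_\ell$. By (a) and $\lambda_\ell\ge1/4$, we have $\|z^+-x\|_\infty<4\delta_\ell$. By (d), no variable outside $A_\ell\cup\{p\}$ has changed, since $d_i\ge\delta_\ell$ for those variables. Hence $z^+\in S(z_p^+)$.

Every neighbor of $I'$ outside $I'$ is an earlier cut or lies outside $I\cap[x_p-4\delta_\ell,x_p+4\delta_\ell]$. By (4) and (5), $z_p^+$ is not an earlier cut. Property (b) at level $\ell-1$ therefore gives $z_p^+\in I'$. Now (c) at level $\ell-1$, (5) and Lemma 2 yield

$$F(z^+)\le\min_{\mathcal M(c)}F-\frac{\delta_{\ell-1}}{2J}<\min_{S(c)}F.$$

Consequently $z_p^+\ne c$, and (4) holds in the next round.

Each round that does not return leaves $I'$ nonempty and at least halves it. Initially $|I'|\le1+4\delta_\ell/d_p\le1+4\tau_1$, so there are at most $B$ rounds. □

### 2.1 Complexity analysis

**Theorem 4.** *Under Assumptions 1 and 2, the method finds an $\epsilon$-stationary point within $C\,\mathcal T\log^{a^2+a+2}(2+\tau_1)$ evaluations. In particular, this quantity bounds $\mathsf N$.*

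*Proof.* Put $\Pi_\ell=\prod_{i\in A_\ell}(\delta_\ell/d_i)^{\theta_i}$, so that $\Pi_J=\mathcal T/M$. An active variable has at most

$$2+8\delta_\ell/g_{\ell i}\le66aJK(\delta_\ell/d_i)^{\theta_i}$$

mesh values. Hence $|\mathcal M(c)|\le Z\Pi_\ell$, where $Z=(66aJK)^a$.

Let $E_\ell$ be the largest number of evaluations in a call at level $\ell$. By Lemma 3,

$$E_0\le1,\qquad E_\ell\le B(Z\Pi_\ell+E_{\ell-1}).$$

This gives $E_1\le2BZ$ and, if $J\ge2$, $E_2\le3B^2Z\Pi_2$. For $\ell\ge3$ the set $A_{\ell-1}$ is nonempty, so $\Pi_\ell\ge K^{1/a}\Pi_{\ell-1}=2B\Pi_{\ell-1}$. By induction, $E_\ell\le3B^2Z\Pi_\ell$ for all $\ell\ge1$.

By Lemma 3(c), every call Descend$(J,x,\mathbb G)$ that returns decreases $f$ by at least $\kappa/M$. The method thus stops after at most $1+M/\kappa$ such calls. It makes at most

$$1+(1+M/\kappa)\,3B^2Z\,\mathcal T/M$$

evaluations. Since $B^2Z\le CB^{a^2+a+2}$, the result follows. □

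## 3 A matching lower bound

If $n=1$, then $\mathcal T=1$ and there is nothing to prove. Let $n\ge2$, and put

$$m=\min\{n,a+1\},\qquad \mu=m+1.$$

The hard function will depend only on the first $m$ variables. An adversary extends a descending path by one unit per evaluation, steering it away from all evaluated points. It answers with the lowest of a family of wells, centered on every continuation of the path that is still possible.

Fix an integer $T\ge1$ and lengths $\rho_1,\dots,\rho_m>0$, to be chosen in Theorem 9. Define

$$w_i(r)=\rho_i\max\{1,r/\rho_i\}^{1-\theta_i},\qquad \psi(r)=\max_{p\le m}\prod_{i\le m,\ i\ne p}\min\{1,\rho_i/r\}^{\theta_i}.$$

One may think of $w_i(r)$ as the width, in variable $i$, of a well of depth $r$. The function $w_i$ is continuous and nondecreasing on $[0,\infty)$. For $c\ge1$ and $r>0$,

$$w_i(cr)\le c\,w_i(r),\qquad \min\{1,w_i(r)/r\}=\min\{1,\rho_i/r\}^{\theta_i}. \tag{6}$$

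### 3.1 A path that avoids the evaluated points

A *path* is a map $P:[0,T]\to\mathbb R^m$ that is 1-Lipschitz in the sup-norm and satisfies $P(0)=0$ and $P_1(t)=t$. It *avoids $x$ from time $k$* if, for every $t\in[k,T]$, some $i\le m$ satisfies

$$|x_i-P_i(t)|\ge3w_i\big(2\mu(t-k)\big). \tag{7}$$

The following game is related to the angel problem [3, 8]. Our strategy derandomizes a multiscale random path, in the spirit of the unpredictable paths of [2] used in [4], by the method of conditional expectations [9].

**Lemma 5.** *There is $c_m\in(0,1]$, depending only on $m$, with the following property. Suppose that*

$$r\psi(r)\le c_m/\log^m(2+T)\quad\text{for all }r\in[1,T]. \tag{8}$$

*Then there is a rule that assigns a path $P^*$ to each sequence $x^1,\dots,x^T\in\mathbb R^m$ so that, for every $k$, the restriction of $P^*$ to $[0,k]$ depends only on $x^1,\dots,x^k$, and $P^*$ avoids $x^k$ from time $k$.*

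*Proof.* **The family of paths.** Let $H=\lfloor\log_2T\rfloor+1$, $s=1/(H+1)$ and $r_l=2^{l-3}$. Let $O_l$ be the set of odd multiples of $r_l$. For $0\le l\le H$, a *window of layer $l$* is a component $W=(u,u+2r_l)$ of $\mathbb R\setminus O_l$ that meets $[0,T]$. Its *deadline* is $u-2r_l$. Given amplitudes $\xi_W\in[-s,s]^{m-1}$, put

$$P(t)=\Big(t,\ \sum_W\xi_W\operatorname{dist}(t,\mathbb R\setminus W)\Big).$$

Each layer contributes an $s$-Lipschitz term, so $P$ is 1-Lipschitz.

Windows with negative deadline receive amplitude zero, which ensures $P(0)=0$. The other amplitudes are chosen in order of deadline. Those with deadline in $[k-1,k)$ are chosen using only $x^1,\dots,x^k$. Every window that meets $[0,k]$ has deadline less than $k$, which gives the required dependence.

We record one more fact. If windows $(u',u'+2r_{l'})$ and $(u,u+2r_l)$ intersect and $l'>l$, then the first has the earlier deadline, because $u'-2r_{l'}<u+2r_l-4r_l$.

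**Reduction to finitely many tests.** For $0\le j\le H-1$, set

$$b_{ij}=12\mu\,w_i(2^j),\qquad \nu_{ij}=\min\{1,b_{ij}/2^j\},\qquad \nu_j=\min_{i\le m}\nu_{ij}.$$

For $1\le k\le T$, consider the possibly empty interval

$$I_{kj}=\{t\in[0,T]:\ 2^j\le t-k+1\le2^{j+1},\ |t-x_1^k|\le b_{1j}\}.$$

Its length is at most $2^{j+1}\nu_{1j}$. Sample it from its left endpoint with spacing $2^j\nu_j$, which gives at most $3\nu_{1j}/\nu_j$ points. Each sample $t$ defines a *test* $(k,j,t)$. The test *fails* if

$$|P_i(t)-x_i^k|\le2b_{ij}\quad\text{for all }i=2,\dots,m.$$

Suppose that $P$ does not avoid $x^k$ from time $k$. Take a time $t$ at which (7) is false for all $i$, and take $j\le H-1$ with $2^j\le t-k+1\le2^{j+1}$. By (6), $|P_i(t)-x_i^k|<b_{ij}$ for all $i$. Thus $t\in I_{kj}$. Since $2^j\nu_j\le b_{ij}$, the test at the nearest sample fails. It therefore suffices to ensure that no test fails.

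**Risks.** For $0\le l\le H+1$, let the risk $R_l$ of a test be its probability of failure when layers $l,\dots,H$ keep their chosen amplitudes and all amplitudes of lower layers are replaced by independent uniform variables. In particular, $R_0$ is the indicator of failure.

Consider a test $(k,j,t)$. The sets $O_j$ and $O_{j+1}$ are at distance $r_j$. Hence $t$ lies in a window $W$ of layer $j$ or $j+1$ with $\operatorname{dist}(t,\mathbb R\setminus W)\ge r_j/2$. Let $\xi_W$ be uniform and fix all other amplitudes. Then $P_2(t),\dots,P_m(t)$ are independent and uniform on intervals of length at least $sr_j$. Therefore

$$R_{j+2}\le(32/s)^{m-1}\prod_{i=2}^m\nu_{ij}.$$

By (6), the sum of $R_{j+2}$ over all tests with given $k$ and $j$ is at most

$$3(32/s)^{m-1}\frac{\prod_{i=1}^m\nu_{ij}}{\nu_j}\le3(384\mu/s)^{m-1}\psi(2^j). \tag{9}$$

**Choice of the amplitudes.** Let $W$ be a window of layer $l$. Call a test $(k,j,t)$ *relevant* to $W$ if $t\in W$ and $j\ge l-1$. For such a test,

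$$k-1\le t-2^j\le t-4r_l<\text{deadline of }W.$$

So a window with negative deadline has no relevant tests, and for any other window all relevant tests are known when $\xi_W$ is chosen. Their risks $R_l$ depend only on $\xi_W$ and on the amplitudes of higher windows that meet $W$, which are already fixed.

The mean of $R_l$ over uniform $\xi_W$ is $R_{l+1}$. We may thus choose $\xi_W$ so that

$$\sum_{\text{tests relevant to }W}R_l\ \le\sum_{\text{tests relevant to }W}R_{l+1}. \tag{10}$$

**No test fails.** Fix $t^*\in[0,T]$ and let $D_l=[t^*-2r_l,t^*+2r_l]$. Let $\Sigma_l$ be the sum of $R_l$ over the tests with $t\in D_l$ and $j\ge l-1$. Note that $\Sigma_{H+1}=0$.

Every window of layer $l$ that meets $D_l$ is contained in $D_{l+1}$. Tests with $t\in O_l$ have $R_l=R_{l+1}$. Summing (10) over the windows that meet $D_l$ gives

$$\Sigma_l\le\Sigma_{l+1}+\sum_{\text{tests with }j=l-1,\ t\in D_{l+1}}R_{l+1}\qquad(0\le l\le H).$$

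The interval $D_{j+2}$ has length $2^{j+1}$. Hence at most $4\cdot2^j$ values of $k$ have a test $(k,j,t)$ with $t\in D_{j+2}$. By (9),

$$\Sigma_0\le12\big(384\mu(H+1)\big)^{m-1}\sum_{j=0}^{H-1}2^j\psi(2^j).$$

By (8), this is less than one if $c_m$ is small enough. But $\Sigma_0$ is the number of failed tests with $t\in D_0$. Since $t^*$ was arbitrary, no test fails. □

### 3.2 The answers of the adversary

Let $\chi:\mathbb R\to[0,1]$ be the even $C^1$ function that equals one on $[-1,1]$, vanishes outside $(-3,3)$, and has $\chi'(u)=|u-2|-1$ on $[1,3]$. Its derivative is bounded by one and is 1-Lipschitz. For $u\in\mathbb R^m$, put

$$\Psi(u)=\sum_{j=1}^m\rho_j^{-\beta_j}|u_j|^{1+\beta_j},\qquad \Phi(u)=\sum_{j=1}^m\frac{3\rho_j^{-\beta_j}}{1+\beta_j}|u_j|^{1+\beta_j}.$$

For $z\in\mathbb R^m$, $v\ge0$ and $i\le m$, define the *well*

$$\phi_{z,v,i}(x)=-\mu z_1+\Phi(x-z)+v\,\chi\Big(\frac{x_i-z_i}{w_i(v)}\Big). \tag{11}$$

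The last term raises the bottom of the well by $v$ without changing the well where $|x_i-z_i|\ge3w_i(v)$.

**Lemma 6.** *Every well $\phi=\phi_{z,v,i}$ has the following properties:*

*(a) $\phi(x+u)\le\phi(x)+\langle\nabla\phi(x),u\rangle+8\Psi(u)$ for all $x,u$;*

*(b) if $\|\nabla\phi(x)\|_\infty\le1$, then $|x_j-z_j|<\rho_j$ for all $j$.*

*Proof.* Write $w=w_i(v)$. The definition of $w_i$ gives $v/w\le(w/\rho_i)^{\beta_i}$.

The derivative of the last term of (11) is therefore $\beta_i$-Hölder with constant $2(v/w)w^{-\beta_i}\le2\rho_i^{-\beta_i}$. The derivative of the $j$-th term of $\Phi$ is $\beta_j$-Hölder with constant $6\rho_j^{-\beta_j}$. Since $\phi$ is a sum of functions of one variable, integration gives (a).

The derivative of the last term vanishes when $|x_i-z_i|\le w$. Elsewhere its modulus is at most $v/w\le(|x_i-z_i|/\rho_i)^{\beta_i}$. Hence $|\partial_j\phi(x)|\ge2(|x_j-z_j|/\rho_j)^{\beta_j}$ for every $j$, which gives (b). □

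Assume (8). After receiving $x^1,\dots,x^k$, the adversary knows $P^*$ on $[0,k]$. Let $\Gamma_k$ be the set of all paths that agree with $P^*$ on $[0,k]$ and avoid $x^l$ from time $l$ for each $l\le k$.

The sets $\Gamma_k$ decrease with $k$. They are nonempty, as one sees by completing the sequence arbitrarily in Lemma 5. They are compact in the uniform topology, by the Arzelà–Ascoli theorem and because (7) is a closed condition. Put

$$\mathcal W_k=\{\phi_{P(t),\,2\mu(t-k)_+,\,i}\ :\ P\in\Gamma_k,\ t\in[0,T],\ i\le m\}.$$

Let $\phi^k$ minimize $\phi(x^k)$ over $\mathcal W_1\cup\dots\cup\mathcal W_k$. The minimum is attained by compactness. The adversary answers with $\phi^k(x^k)$ and $\nabla\phi^k(x^k)$.

**Lemma 7.** *For all $k,l\in\{1,\dots,T\}$:*

*(a) $\phi^k(x^k)\le\phi(x^k)$ for every $\phi\in\mathcal W_l$;*

*(b) $\|\nabla\phi^k(x^k)\|_\infty>1$.*

*Proof.* (a) For $l\le k$ this is the definition of $\phi^k$. Let $l>k$, and let $\phi\in\mathcal W_l$ have center $P(t)$ with $P\in\Gamma_l\subset\Gamma_k$. Put $v=2\mu(t-k)_+$. Either $v=0$, or (7) provides $i$ with $|x_i^k-P_i(t)|\ge3w_i(v)$. In both cases $\mathcal W_k$ contains a well with center $P(t)$ whose last term vanishes at $x^k$. Its value there is at most $\phi(x^k)$.

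(b) Suppose that $\|\nabla\phi^k(x^k)\|_\infty\le1$. Write $\phi^k=\phi_{P(t),2\mu(t-l)_+,i}$ with $l\le k$ and $P\in\Gamma_l$. By Lemma 6(b),

$$|x_j^k-P_j(t)|<\rho_j\quad\text{for all }j. \tag{12}$$

The case $t=l=k$ contradicts (7), since $w_j(0)=\rho_j$. If $t=l<k$, then $\phi^k=\phi_{P^*(t),0,i}$ also belongs to $\mathcal W_k$, and we use that representation instead. We may thus assume $t\ne l$.

Consider the wells $\phi_{P(t'),2\mu(t'-l)_+,i}\in\mathcal W_l$ with $t'$ close to $t$. By (12) and $w_i\ge\rho_i$, their factor $\chi$ equals one near $x^k$. Their values at $x^k$ are therefore

$$\mu|t'-l|-\mu l+\Phi(x^k-P(t')).$$

Moreover, $\nabla\Phi(x^k-P(t))=\nabla\phi^k(x^k)$ has sup-norm at most one. Moving $t'$ from $t$ towards $l$ by $h>0$ changes the value by at most $-\mu h+mh+o(h)$. This is negative for small $h$, contradicting the minimality of $\phi^k$. □

If $x^k=x^l$ for some $l<k$, then Lemma 7(a) shows that $\phi^l$ is still a minimizer, and we take $\phi^k=\phi^l$. Repeated points thus receive the same answer.

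### 3.3 Construction of the function

**Lemma 8.** *Suppose that (8) holds and $x^1=0$. There is a $C^1$ function $g:\mathbb R^m\to\mathbb R$ that reproduces all $T$ answers and satisfies $g(0)-\inf g\le(m+2)T$ and*

$$g(x+u)\le g(x)+\langle\nabla g(x),u\rangle+18\Psi(u)\quad\text{for all }x,u. \tag{13}$$

*Proof.* Discard repeated points, and define

$$Q_k(x)=\phi^k(x^k)+\langle\nabla\phi^k(x^k),x-x^k\rangle+9\Psi(x-x^k).$$

Each $Q_k$ satisfies (13), because the derivative of $|t|^{1+\beta_j}$ is $\beta_j$-Hölder with constant $2(1+\beta_j)$. Lemma 6(a) gives $Q_k\ge\phi^k\ge-\mu T$. For $l\ne k$, Lemmas 6(a) and 7(a) give

$$Q_k(x^l)>\phi^k(x^l)\ge\phi^l(x^l)=Q_l(x^l).$$

Choose $\eta\in(0,1]$ with $Q_k(x^l)>Q_l(x^l)+\eta$ for all $k\ne l$. Using the smoothing of [12], let

$$g(x)=\min_{\omega}\Big\{\sum_k\omega_kQ_k(x)+\frac\eta2(\|\omega\|^2-1)\Big\},$$

where $\omega$ ranges over the unit simplex. The minimizer $\omega(x)$ is unique and continuous. Hence $g$ is of class $C^1$, with $\nabla g(x)=\sum_k\omega_k(x)\nabla Q_k(x)$. Using $\omega(x)$ as a candidate in the definition of $g(x+u)$ proves (13).

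Near $x^l$ we have $Q_k\ge Q_l+\eta$ for all $k\ne l$. The minimizer there is the $l$-th vertex of the simplex, so $g=Q_l$ near $x^l$. Thus $g$ reproduces the answers.

Finally, $g\ge-\mu T-1/2$. Since $\phi_{0,0,1}\in\mathcal W_1$, we also have $g(0)=\phi^1(0)\le\phi_{0,0,1}(0)=0$. □

**Theorem 9.** *For all dimensions, blocks, constants and tolerances, the deterministic complexity under Assumptions 1 and 2 satisfies*

$$\frac{\mathcal T}{C\log^{a+1}(2+\mathcal T)}\ \le\ \mathsf N\ \le\ C\,\mathcal T\log^{a^2+a+2}(2+\tau_1),$$

*where $C$ depends only on $\beta$.*

*Proof.* The upper bound is Theorem 4. For the lower bound, set

$$C_0=(m+2)(18m)^{1/\beta},\qquad T=\Big\lfloor\frac{c_m\mathcal T}{C_0\log^m(2+\mathcal T)}\Big\rfloor,\qquad \rho_i=\frac{C_0T}{\tau_i}.$$

Since $\mathsf N\ge1$ and $m\le a+1$, it suffices to prove $\mathsf N\ge T$ when $T\ge2$.

We first check (8). Let $p\le m$. By Lemma 1, the minimum of $G_S$ is the same for $S=\{1,\dots,n\}\setminus\{p\}$ as for $S=\{1,\dots,m\}\setminus\{p\}$, and this minimum is at least $\mathcal T$. Given $r\in[1,T]$, put $M'=C_0T/r\ge1$. Then $\rho_i/r=M'/\tau_i$, so

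$$r\psi(r)=\max_{p\le m}\frac{rM'}{G_{\{1,\dots,m\}\setminus\{p\}}(M')}\le\frac{C_0T}{\mathcal T}\le\frac{c_m}{\log^m(2+\mathcal T)}.$$

As $T\le\mathcal T$, condition (8) holds.

Let $D=(m+2)T$, and take any deterministic method. Give the adversary the point $x^1=0$. For each of the method's first $T-1$ points $x$, give the adversary $(Dx_1,\dots,Dx_m)$. Return its value divided by $D$, and its gradient padded with zeros. If the method stops earlier, complete the sequence arbitrarily.

By Lemma 8, these are the answers of

$$f(x)=g(Dx_1,\dots,Dx_m)/D,$$

and $f$ satisfies Assumption 2. For a displacement $u$ within block $b$, (13) bounds $f(x+u)-f(x)-\langle\nabla f(x),u\rangle$ by

$$18\sum_{i\le m}(D/\rho_i)^{\beta_i}|u_i|^{1+\beta_i}\le\frac1m\sum_{i\le m}\tau_i^{\beta_i}|u_i|^{1+\beta_i}\le L_{(b)}\|u\|^{1+\beta_{(b)}}.$$

So $f$ satisfies Assumption 1. By Lemma 7(b), none of the method's first $T-1$ points is $1$-stationary. Hence $\mathsf N\ge T$. □

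**Remark 1.** The parameter $\eta$ in Lemma 8 may be very small, so $g$ may have sharp concave ridges. Assumption 1 permits these ridges, but a prescribed Hölder constant for the gradient would not. In particular, Theorem 9 does not settle the three-dimensional problem for Lipschitz gradients left open in [13].

## 4 Consequences and an example

We return to general $\epsilon$ and $\Delta$. The notation $\widetilde\Theta$ hides powers of $\log(1/\epsilon)$ and constants independent of $\epsilon$.

**Corollary 10.** *Fix $\Delta$, the blocks and their constants, and number the variables so that $\beta_1\le\dots\le\beta_n$. As $\epsilon\to0$, we have $\mathsf N=\widetilde\Theta(\epsilon^{-\gamma})$, where*

$$\gamma=\max\Big\{\sum_{i=2}^ny_i\ :\ 0\le y_i\le1,\ \sum_{i=2}^n\frac{\beta_i}{1+\beta_i}\,y_i\le1\Big\}.$$

*Let $r$ be the number of variables with exponent $\beta$. Then $\gamma=(1+\beta)/\beta$ if and only if $r\ge2+1/\beta$. If $\beta<1$, $n\ge r+2$, and all other variables have exponent one, then*

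$$\gamma=\min\Big\{2+(r-1)\frac{1-\beta}{1+\beta},\ \frac{1+\beta}{\beta}\Big\}.$$

*Proof.* Each $\tau_i$ is a constant times $\epsilon^{-1/\theta_i}$. Substitute $u_i=\theta_iy_i$ in Lemma 1. The inner minimum in (2) is then of order $\epsilon^{-\gamma_p}$, where $\gamma_p$ is the value of the above knapsack problem with variable $p$ excluded instead of variable $1$. Replacing an item by a lighter one cannot decrease this value, so $\gamma_p\ge\gamma_1=\gamma$. Theorem 9 gives the first claim.

We always have $\gamma\le1/\theta_1$. Equality holds exactly when the remaining items of weight $\theta_1$ fill the knapsack, that is, when $(r-1)\theta_1\ge1$. This is the second claim.

For the last claim, suppose that $(r-1)\theta_1<1$. The unused capacity is filled with items of weight $1/2$, which gives $\gamma=r-1+2(1-(r-1)\theta_1)$. This is the first expression in the minimum, and it is smaller than $1/\theta_1$ exactly when $(r-1)\theta_1<1$. □

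**Remark 2.** Theorem 9 is also informative when all exponents equal one. Let $n\ge3$, $L_1\ge\dots\ge L_n$ and $\epsilon^2\le\Delta L_3$. Every weight is $1/2$, so Lemma 1 gives

$$\mathcal T=\frac{\Delta\sqrt{L_2L_3}}{\epsilon^2}.$$

The largest constant enters the bounds on $\mathsf N$ only through logarithms, and $L_4,\dots,L_n$ do not enter at all.

We finally turn to BCDQR [1, Algorithm 1], with zero model matrices, exact subproblem solutions and $f_{\rm est}=-\infty$. In one variable, its trial step is $s=-f'(x)/(2\sigma)$. The step is accepted if

$$f(x)-f(x+s)\ge\min\{\alpha\epsilon^2/(16\sigma),\ \alpha s^2\}. \tag{14}$$

Otherwise $\sigma$ is doubled. The parameter $\sigma$ starts at $\sigma_0$ and is never reduced. The next example, in the tradition of [6], shows that the exponent $2/\beta$ in [1, Theorem 6] cannot be lowered.

**Proposition 11.** *Let $\alpha,\beta\in(0,1)$, $L,\Delta>0$ and $\sigma_0\ge1$. For every sufficiently small $\epsilon$, there is $f:\mathbb R\to\mathbb R$ with $|f'(x)-f'(y)|\le L|x-y|^\beta$ and $f(0)-\inf f\le\Delta$ on which this version of BCDQR, started at zero, performs at least*

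$$\Big\lfloor\frac{\Delta}{8\alpha}\Big(\frac{L}{4\pi\epsilon}\Big)^{2/\beta}\Big\rfloor$$

*iterations.*

*Proof.* Let $h_0=(4\pi\epsilon/L)^{1/\beta}$, which is $o(\epsilon)$. For small $\epsilon$ there is an integer $r\ge0$ such that $h=\epsilon/(2^r\sigma_0)$ lies in $[h_0,2h_0)$, and $h<\epsilon/16$. Define

$$f_0(x)=-\alpha hx-(2\epsilon-\alpha h)\frac{h}{2\pi}\sin\frac{2\pi x}{h}.$$

For integers $k$, we have $f_0(kh)=-\alpha kh^2$ and $f_0'(kh)=-2\epsilon$. Moreover,

$$|f_0'(x)-f_0'(y)|\le2\epsilon\min\{2,2\pi|x-y|/h\}\le4\pi\epsilon h^{-\beta}|x-y|^\beta\le L|x-y|^\beta.$$

Let $N=\lfloor\Delta/(2\alpha h^2)\rfloor$. The derivative $f_0'$ has a zero $\bar x\in(Nh,(N+\frac12)h)$. Put $f(x)=f_0(\min\{x,\bar x\})$. Its derivative satisfies the same Hölder bound. For small $\epsilon$, we have $f\ge-\alpha h\bar x-\epsilon h/\pi\ge-\Delta$ and $Nh\ge\epsilon$.

In the first iteration, the trial steps are $s=\epsilon/\sigma=2^jh\le\epsilon$ for $j=r,r-1,\dots,0$. The left side of (14) equals $\alpha sh$, and the right side equals $\alpha s\min\{\epsilon/16,s\}$. So the trials with $s>h$ are rejected and the trial $s=h$ is accepted.

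From then on $\sigma=\epsilon/h$, and the same computation shows that the method visits $h,2h,\dots,Nh$. None of these points is $\epsilon$-stationary. Since $h<2h_0$, the bound follows. □

The example is unchanged if we add blocks of exponent one on which $f$ does not depend. BCDQR can thus need order $\epsilon^{-2/\beta}$ iterations on a class where, by Corollary 10, order $\epsilon^{-2}$ evaluations suffice up to logarithms.

## 5 Conclusions

We determined, up to polylogarithmic factors, the deterministic complexity of finding stationary points under the one-sided block Hölder condition of [1]. The exponent $2/\beta$ obtained there is exact for BCDQR with its standard descent test. The exponent $(1+\beta)/\beta$ is optimal among deterministic methods precisely when at least $2+1/\beta$ variables share the smallest exponent. In all other cases it can be lowered, and Corollary 10 says by how much.

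Algorithm 1 is a theoretical tool, since it needs the constants and its logarithmic factors are large. Three questions remain open: (i) whether $\mathcal T$ can be attained without knowing the constants; (ii) whether the lower bound persists for Hölder continuous partial gradients with prescribed constants; and (iii) what replaces (2) for randomized methods.
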